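# Nearly Tight Approximation Bounds for Lipschitz Observer-Aware MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far grid-based approximation of Observer-Aware Markov Decision Processes (OAMDPs) can be improved. We consider OAMDPs whose rewards and belief updates are Lipschitz in the maximum norm with constants $1$ and $L_p$, where the discount factor satisfies $1/2\le\gamma<1$ and $L_p\le\gamma^{-\alpha}$ for a fixed rational $\alpha>0$. Let $\rho=\max\{1/2,\ \alpha/(1+\alpha)\}$. With $n$ types, losing at most $\epsilon$ in normalized return requires $\Omega(\min\{n,\epsilon^{-\rho}\})$ bits of memory in the worst case. We give an algorithm that matches this bound up to a factor $O(\log^4(1/\epsilon))$. For any number of types, it runs in time $2^{\tilde O(\epsilon^{-\rho})}$ times a fixed polynomial in the input size. Under the Exponential Time Hypothesis (ETH), the exponent $\rho$ in the running time is optimal. It begins to grow exactly at $\gamma L_p=1$, the boundary of the known sufficient condition for grid error bounds. In deterministic domains, the optimal exponent under ETH is $1/2$ for every $\alpha$.

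## 1 INTRODUCTION

A worker who shares a warehouse with a robot needs to know where the robot is going. The robot can help by choosing a route that makes its destination easy to guess [Dragan and Srinivasa, 2013]. To do so, it has to keep track of what the worker believes. With five possible destinations, this takes a few numbers. With thousands, it is unclear how much the robot must remember, or whether it can plan efficiently at all.

The Observer-Aware Markov Decision Process (OAMDP) [Miura and Zilberstein, 2021] models such problems by letting rewards depend on an observer's belief over $n$ types. Miura et al. [2024] gave the first approximation algorithms for OAMDPs, Grid-VI and Grid-RTDP, which place a regular grid of resolution $K$ on the belief simplex. Suppose that rewards are $1$-Lipschitz, belief updates are $L_p$-Lipschitz, and $\gamma L_p<1$. Their Propositions 2 and 5 then give normalized error $\epsilon$ at $K=\lceil 1/((1-\gamma L_p)\epsilon)\rceil$. The grid has $\binom{K+n-1}{K}$ points, which is exponential in $\min\{n,K\}$. As they point out, the known PSPACE-hardness proof uses discontinuous rewards, so it does not show that any of this cost is necessary.

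In this paper, we give nearly matching upper and lower bounds under the same notion of Lipschitz continuity. We assume $\gamma\ge1/2$ and $L_p\le\gamma^{-\alpha}$ for a fixed rational $\alpha>0$. Taking $\alpha=1$ includes the case $\gamma L_p<1$, and larger $\alpha$ goes beyond it. The complexity is governed by

$$\rho=\max\Big\{\frac12,\ \frac{\alpha}{1+\alpha}\Big\}.$$

| Resource | Upper bound | Lower bound |
|---|---|---|
| Bits of memory | $\tilde O(\min\{n,\epsilon^{-\rho}\})$ | $\Omega(\min\{n,\epsilon^{-\rho}\})$, unconditional |
| Time | $2^{\tilde O(\epsilon^{-\rho})}N^{O(1)}$ | no $2^{o(\epsilon^{-\rho})}N^{O(1)}$, under Gap-ETH |
| Time, deterministic domains | $2^{\tilde O(\epsilon^{-1/2})}N^{O(1)}$ | no $2^{o(\epsilon^{-1/2})}N^{O(1)}$, under Gap-ETH |

Table 1: Results for fixed $\alpha$. Here $N$ is the input size and $\tilde O$ hides powers of $\log(1/\epsilon)$. ETH alone rules out smaller exponents in the last two rows.

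We first compute the Lipschitz constant of Bayes' rule exactly (Proposition 1). The formula shows that a Lipschitz transition carries little evidence in total, summed over all types. This lets us replace the grid with a heavy-hitter sketch of the evidence (Propositions 2 and 3). The same method bounds the loss in undiscounted problems with positive costs, under an analogous condition on $L_p$ (Proposition 4).

We then prove the lower bounds (Propositions 5–7). They hold for a Boltzmann observer and the linear legibility reward. They also show that approximation to inverse-polynomial accuracy is PSPACE-hard even when $\gamma L_p<1$.

## 2 BACKGROUNDS AND NOTATIONS

### 2.1 OBSERVER-AWARE MDPS

An OAMDP $\langle S,A,T,\gamma,d_0,\Theta,b_0,\tau,R\rangle$ has finite sets of states and actions, a transition function $T$, a discount factor $\gamma$, and an initial distribution $d_0$. The available actions may depend on the state. The observer starts with a belief $b_0$ over $\Theta=\{1,\dots,n\}$, where $n\ge2$.

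A *transition* is a triple $e=\langle s,a,s'\rangle$ with $T(e)>0$. The observer gives it likelihood $\tau_e(i)$ under type $i$, and updates its belief to

$$b^e(i)=\frac{\tau_e(i)\,b(i)}{\sum_j\tau_e(j)\,b(j)}. \tag{1}$$

The *normalized return* of a policy is

$$J(\pi)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^tR(s_t,a_t,b_t)\Big].$$

Let $J^*$ be its supremum over randomized history-dependent policies. A policy is *$\epsilon$-optimal* if $J(\pi)\ge J^*-\epsilon$. Throughout, $0<\epsilon\le1/2$. An OAMDP is *deterministic* if $T$ and $d_0$ are.

A *controller* has a finite memory set $\mathcal Q$ and uses $\log_2|\mathcal Q|$ bits. It chooses an action from the current state and memory, and updates the memory from its old value and the latest transition. Both rules may be randomized.

Inputs are rational numbers in binary, and $N$ is the input size. We assume that $R$ can be evaluated at rational beliefs, to any requested number of bits, in polynomial time.

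### 2.2 LIPSCHITZ OAMDPS

Following Miura et al. [2024], an OAMDP is $(L_r,L_p)$-Lipschitz if, for all $s,a,e$ and all beliefs $b,b'$,

$$|R(s,a,b)-R(s,a,b')|\le L_r\|b-b'\|_\infty,\qquad \|b^e-b'^{\,e}\|_\infty\le L_p\|b-b'\|_\infty .$$

Since (1) must be defined at every belief, all $\tau_e(i)$ are positive. We scale rewards so that $L_r=1$.

**Definition.** For rational $\alpha>0$, the class $\mathcal C_\alpha$ consists of the $(1,L_p)$-Lipschitz OAMDPs with $1/2\le\gamma<1$ and $L_p\le\gamma^{-\alpha}$.

We treat $\alpha$ as a constant, and $O(\cdot)$ and $\Omega(\cdot)$ may depend on it. The *legibility reward* $b(\theta^*)-1$ is the negative total variation distance to the point mass on a type $\theta^*$. It is $1$-Lipschitz.

### 2.3 COMPLEXITY ASSUMPTIONS

Gap-3SAT with gap $\nu$ asks to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a $\nu$ fraction of the clauses. Let $k$ be the number of variables plus the number of clauses.

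A *stochastic formula* $\Phi$ is a CNF formula whose variables are set in order, each either by a fair coin or by a player who sees the earlier values. Its value $\mathrm{val}(\Phi)$ is the largest achievable expected fraction of satisfied clauses.

We use one hypothesis and two known facts.

- **Gap-ETH** [Dinur, 2016, Manurangsi and Raghavendra, 2017]. For some $\nu>0$, Gap-3SAT cannot be solved in time $2^{o(k)}$.
- **F1.** ETH implies that, for some $\nu>0$, Gap-3SAT cannot be solved in time $2^{O(k^\beta)}$ for any $\beta<1$. This follows from sparsification [Impagliazzo et al., 2001] and quasilinear PCPs [Dinur, 2007].
- **F2.** For some $\nu>0$, estimating $\mathrm{val}(\Phi)$ within $\nu$ is PSPACE-hard. Condon et al. [1997] prove hardness of approximation within some constant ratio, which implies this form because $\mathrm{val}(\Phi)\ge1/2$.

## 3 PROPERTIES OF LIPSCHITZ OAMDPS

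### 3.1 THE LIPSCHITZ CONSTANT OF BAYES' RULE

Let $\mu_e$ be the $\lceil n/2\rceil$-th smallest entry of $\tau_e$, which is a median.

**Proposition 1.** *If all entries of $\tau_e$ are positive, the smallest Lipschitz constant of $b\mapsto b^e$ in the maximum norm is*

$$1+\frac{\sum_i|\tau_e(i)-\mu_e|}{\min_i\tau_e(i)}. \tag{2}$$

*Proof.* See Appendix A. □

**Example.** Multiplying the likelihood of one type by $L\ge1$ gives the constant $L$. Likelihood $1/3$ on half of the types and $2/3$ on the others gives $1+n/2$. Thus the dimension-free constant $2(\tau_{\max}/\tau_{\min})^2$ in the proof of Proposition 3 of Miura et al. [2024] should be replaced by (2). The statement of that proposition is unaffected.

Define the *evidence* of $e$ by $v_e(i)=\ln(\tau_e(i)/\mu_e)$. We have $|v_e(i)|\le|\tau_e(i)-\mu_e|/\min\tau_e$, and (2) is at least $\max\tau_e/\min\tau_e$. Hence

$$\|v_e\|_1\le L_p-1,\qquad e^{v_e(i)}\le L_p. \tag{3}$$

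The first inequality is where the dependence on $n$ disappears.

### 3.2 APPROXIMATELY SUFFICIENT STATISTICS

Write $p=b_0$ and order the types so that $p_1\ge\dots\ge p_n$. If $z$ is the sum of the evidence so far, the belief is

$$b_i=p_ie^{z_i}/Z,\qquad Z=\sum_jp_je^{z_j}.$$

We show that a coarse estimate of $z$ determines $b$ accurately. Fix integers $B\ge1$ and $m\ge6B$, and put

$$\delta=m^{-2},\qquad D=m^23^B.$$

Choose a set $I$ of *tracked* types that contains every type $i\le m$ and no type $i>D$. The untracked types $i\le D$ are called *middle* types. We also keep one linear summary of all untracked types,

$$y(z)=\sum_{i\notin I}\frac{p_i}{p_m}z_i,\qquad |y(z)|\le\|z\|_1 .$$

If $n\le m$ or $p_m=0$, all terms involving $y$ are omitted.

A pair $(\hat z,\hat y)$ is a *good estimate* of $z$ if:

- **E1.** $|\hat z_i-z_i|\le\delta$ for tracked $i$, and $|\hat y-y(z)|\le\delta$;
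- **E2.** $|\hat z_i-z_i|\le3B/m$ for middle $i$, and $\hat z_i=0$ for $i>D$;
- **E3.** $\|\hat z\|_1\le2B$.

To decode any pair $(\hat z,\hat y)$, set

$$u_i=p_ie^{\hat z_i},\qquad \hat Z=\sum_iu_i+p_m\big(\hat y-y(\hat z)\big). \tag{4}$$

The decoded belief $\hat b$ is a point of the simplex nearest to $u/\hat Z$ in the maximum norm, found by linear programming. If $\hat Z\le0$, take $\hat b=b_0$. The last term in (4) cancels the first-order effect of the errors on untracked types.

**Lemma 1.** *Let $\|z\|_1\le B$ and $\Gamma\ge1$, and suppose $e^{z_i}\le\Gamma$ for every middle type. Every good estimate satisfies*

$$\|\hat b-b\|_\infty\le\frac{336B^2}{m}\min\Big\{1,\frac{\Gamma}{m}\Big\}.$$

*This remains true if the exponentials in (4) are computed with absolute error at most $\delta e^{-B}$.*

*Proof.* See Appendix A. □

## 4 APPROXIMATION ALGORITHMS

Our algorithm maintains a good estimate in finite memory and solves the resulting finite MDP. In this section we may assume $\alpha\ge1$, because $\mathcal C_\alpha\subseteq\mathcal C_1$ for $\alpha<1$ and both classes have $\rho=1/2$. Thus $1/\rho=1+1/\alpha$.

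### 4.1 SKETCHING THE EVIDENCE

Set

$$\Lambda=\lceil\log_2(8/\epsilon)\rceil,\qquad H=\Big\lceil\frac{\Lambda}{1-\gamma}\Big\rceil,\qquad B=2^{\lceil\alpha\rceil+2}\Lambda,\qquad \frac1\eta=\Big\lceil\frac{512\,\Lambda DBm^4}{\epsilon}\Big\rceil .$$

We choose $m$ and $I$ later. Note that $\gamma^H\le\epsilon/8$ and $(1-\gamma)H\le2\Lambda$. By convexity, $\gamma^{-\alpha}-1\le2^{\alpha+1}(1-\gamma)$ on $[1/2,1]$. Let $z_t=\sum_{j<t}v_{e_j}$. By (3), every trajectory satisfies

$$\sum_{t<H}\|v_{e_t}\|_1\le B,\qquad e^{z_t(i)}\le\gamma^{-\alpha t}. \tag{5}$$

The memory $q$ has a positive and a negative counter for each type $i\le D$, and two such counters for $y$. All start at zero. The estimates $\hat z_i$ and $\hat y$ are the differences of the corresponding counters, with $\hat z_i=0$ for $i>D$. We write $\hat b(q)$ for the decoded belief.

The exact input from a transition $e$ lists the positive and negative parts of $v_e(i)$ for $i\le D$, and of $y(v_e)$. Let $x_e$ be a nonnegative rational vector that approximates this input from below, with $\ell_1$ error at most $\delta/(2H)$.

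**Algorithm 1** Updating the memory $q$ after a transition $e$

1. Draw $U$ uniformly from $[0,1)$.
2. Add $X=\eta\lfloor x_e/\eta+U\rfloor$ to $q$, using the same $U$ in every coordinate.
3. If more than $m$ counters of middle types are positive, let $\xi$ be the $(m+1)$-th largest of them. Replace each middle counter $c$ by $\max\{c-\xi,0\}$.
4. Replace each counter $c$ by $\min\{c,2B\}$.

Step 2 is Freudenthal interpolation [Lovejoy, 1991], applied to evidence instead of beliefs. Step 3 is the rule of Misra and Gries [1982], in the form used by Agarwal et al. [2013].

**Lemma 2.** *Under every policy, including policies that read the memory, the estimates of $z_0,\dots,z_H$ are all good with probability at least $1-\epsilon/(16\Lambda)$.*

*Proof.* Given the past and the transition $e_t$, the rounded input $X_t$ has mean $x_{e_t}$. Each coordinate has variance at most $\eta$ times its mean. So $Y_t=\sum_{j<t}(X_j-x_{e_j})$ is a martingale. Since $\|x_e\|_1\le2\|v_e\|_1$, (5) gives $\mathbb E\|Y_H\|_2^2\le2B\eta$.

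There are at most $4D$ counters, so $\|Y_t\|_1^2\le4D\|Y_t\|_2^2$. Doob's maximal inequality yields

$$\Pr\Big[\max_{t\le H}\|Y_t\|_1>\delta/2\Big]\le32DBm^4\eta\le\frac{\epsilon}{16\Lambda}.$$

Outside this event, the cumulative rounded input is within $\ell_1$ distance $\delta$ of the cumulative exact input at all times $t\le H$. The type counters together receive at most $B+\delta\le2B$, and so do the two counters for $y$. Hence Step 4 has no effect, and E1 and E3 hold.

Each use of Step 3 removes at least $(m+1)\xi$ in total, so the amounts $\xi$ sum to at most $2B/m$. Every middle counter therefore falls short of its cumulative input by an amount in $[0,2B/m]$. This gives $|\hat z_i-z_i|\le\delta+2B/m\le3B/m$, which is E2. □

Each counter takes one of $Q=2B/\eta+1$ values, and at most $m$ middle counters are nonzero. Thus the memory set satisfies

$$|\mathcal Q|\le\min\big\{Q^{2n+2},\ Q^{2|I|+2}(2DQ)^m\big\}. \tag{6}$$

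### 4.2 THEORETICAL GUARANTEES

Let $\hat M$ be the MDP on $S\times\mathcal Q$ whose transitions follow $T$ and Algorithm 1. Its reward is $R(s,a,\hat b(q))$, evaluated within $\epsilon/8$. We write $\hat J$ for its normalized return. Step 2 has at most $4D+1$ outcomes, with rational probabilities. So $\hat M$ can be built, and solved by linear programming, in time polynomial in $N$, $1/\epsilon$ and $|\mathcal Q|$. A stationary policy of $\hat M$ is a controller for the OAMDP.

**Proposition 2.** *For each fixed $\alpha$, there is a deterministic algorithm that, given an OAMDP in $\mathcal C_\alpha$, estimates $J^*$ within $\epsilon$ and returns an $\epsilon$-optimal controller with*

$$O\big(\min\{n,\epsilon^{-\rho}\}\log^4(1/\epsilon)\big)$$

*bits of memory. It runs in time $2^{O(\min\{n,\epsilon^{-\rho}\}\log^4(1/\epsilon))}N^{O(1)}$.*

*Proof.* Track exactly the types $i\le m$, where $m\ge6B$ is the least integer with $672\Lambda B^2m^{-1/\rho}\le\epsilon/8$. Then $m=O((\Lambda^3/\epsilon)^\rho)$, and $\log D$ and $\log Q$ are $O(\Lambda)$. The resource bounds follow from (6).

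Suppose the estimate at time $t<H$ is good. Apply Lemma 1 with $\Gamma=\gamma^{-\alpha t}$, as (5) permits. Since $\min\{1,x\}\le x^{1/\alpha}$,

$$\gamma^t\|\hat b(q_t)-b_t\|_\infty\le\frac{336B^2}{m}\,\gamma^t\Big(\frac{\gamma^{-\alpha t}}{m}\Big)^{1/\alpha}=336B^2m^{-1/\rho}. \tag{7}$$

After normalization, these times contribute at most $672\Lambda B^2m^{-1/\rho}\le\epsilon/8$ to $|J(\pi)-\hat J(\pi)|$. Any two beliefs are within distance $1$. So the times $t\ge H$, the failure event of Lemma 2, and the evaluation of rewards each contribute at most $\epsilon/8$ as well. Therefore

$$|J(\pi)-\hat J(\pi)|\le\epsilon/2$$

for every history-dependent policy $\pi$ of $\hat M$.

Every policy of the OAMDP is a policy of $\hat M$ that ignores the memory. Conversely, the agent can run any policy of $\hat M$ by simulating the memory. So the optimal value of $\hat M$ is within $\epsilon/2$ of $J^*$, and an optimal stationary policy of $\hat M$ is $\epsilon$-optimal. □

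The factor $\Gamma$ in (7) accounts for middle types that later receive strong evidence. In a deterministic domain, these types can be guessed in advance.

**Proposition 3.** *For each fixed $\alpha$, given a deterministic OAMDP in $\mathcal C_\alpha$, one can estimate $J^*$ within $\epsilon$ and find an $\epsilon$-optimal controller in time $2^{O(\epsilon^{-1/2}\log^{3}(1/\epsilon))}N^{O(1)}$.*

*Proof.* See Appendix A. □

An OASSP is the undiscounted counterpart of an OAMDP, in which the agent pays $C(s,a,b)$ until it reaches a goal. For OASSPs, Miura et al. [2024] prove convergence to the optimum of the discretized problem. The sketch gives a guarantee against the true optimum.

**Proposition 4.** *Consider an OASSP with $1$-Lipschitz costs and $L_p$-Lipschitz belief updates, given with numbers $c_{\min}>0$ and $\kappa\ge2$ such that:*

1. *every cost outside the goal is at least $c_{\min}$;*
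2. *some stationary domain policy has expected total cost at most $\kappa c_{\min}$ from every state when each step is charged $\max_bC(s,a,b)$;*
3. *$L_p\le(1-1/\kappa)^{-\alpha}$.*

*Within the bounds of Proposition 2, one can find a controller that reaches the goal almost surely and whose expected cost exceeds the optimum by at most $\epsilon\kappa$.*

*Proof.* See Appendix A. □

**Relationship to Grid-VI.** A sharper analysis of the regular grid cannot give Proposition 2. Take an observer whose belief never changes, a prior with $b_0(1)=1/(2K)$, and the reward $-|b(1)-b_0(1)|$. Then $J^*=0$, while every grid point has normalized value at most $-1/(2K)$. Any worst-case guarantee on the values of Grid-VI therefore needs $K\ge1/(2\epsilon)$. The grid has at least $n^K/K!$ points, so its degree in $n$ grows with $1/\epsilon$. In Proposition 2 the degree does not depend on $\epsilon$.

## 5 LOWER BOUNDS

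Our construction stores $m$ bits in the observer's belief. Each bit changes the weight of a type with prior $\Theta(1/m)$ by a factor $1+\Theta(1/m)$, so it is worth about $m^{-2}$ if read at once. Alternatively, that type can first be made $m$ times more likely. This takes $\log_{L_p}m$ steps, over which rewards are discounted by about $m^{-1/\alpha}$. The bit is then worth $m^{-1-1/\alpha}$, which exceeds $m^{-2}$ exactly when $\alpha>1$.

### 5.1 THE CONSTRUCTION

Fix a rational $\alpha>0$ and an integer $m\ge\max\{2,\alpha\}$. Put

$$\gamma=1-\frac1m,\qquad L=1+\frac\alpha m .$$

Then $\gamma^m\ge1/4$, $L\le2$, and $L\le e^{\alpha/m}<\gamma^{-\alpha}$. In particular, $\gamma L<1$ whenever $\alpha\le1$.

**Observer.** A *regular* action is either neutral or *boosts* one specified type. Every state also has the action *quit*, which leads to an absorbing state where only quit is available. In a state with $d$ regular actions, let

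$$\pi_\theta(a\mid s)=\begin{cases}L/(4d)&\text{if $a$ boosts $\theta$,}\\ 1/(4d)&\text{for every other regular action,}\end{cases}$$

and give the remaining probability to quit. Set $\tau_{\langle s,a,s'\rangle}(\theta)=T(s,a,s')\,\pi_\theta(a\mid s)$.

A boost multiplies the unnormalized weight of its type by $L$, and is $L$-Lipschitz by Proposition 1. The likelihoods of quit are at least $1/2$ and lie within $\ell_1$ distance $(L-1)/4$ of a constant vector. Since a median minimizes this distance, quit is also $L$-Lipschitz.

This is a Boltzmann observer, meaning $\pi_\theta\propto\exp(\beta Q_\theta^*)$, for any $\beta>0$. Indeed, the rewards $R_\theta(s,a)=\beta^{-1}\ln\big(\pi_\theta(a\mid s)/\max_{a'}\pi_\theta(a'\mid s)\big)$ give $V_\theta^*=0$ and $Q_\theta^*=R_\theta$.

**Reward.** Let $R(s,a,b)=b(\theta^*)-1-[a=\text{quit}]$, the legibility reward plus a domain penalty. Every OAMDP built this way lies in $\mathcal C_\alpha$. From the first quit onward all rewards are at most $-1$, whereas regular actions earn at least $-1$. Replacing quit by a regular action therefore never lowers the return, and it needs no extra memory. From now on we consider only policies that never quit.

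**Domain.** Let $\Phi$ be a stochastic formula on $m$ variables. The OAMDP $M_\Phi$ has the type $\theta^*$ with initial weight $2m$, and one type of weight $1$ for each of the $2m$ literals. It proceeds in three phases.

1. *Write.* For each variable in order, a neutral step selects its value, by the agent's choice or by a fair coin as $\Phi$ prescribes. A second step boosts the literal that was made false. The next state does not record the value.
2. *Query.* A neutral step moves to a uniformly random clause. In another neutral step, the agent selects a literal $\ell$ of that clause.
3. *Read.* The process stays in a state whose only regular action boosts $\ell$.

**Lemma 3.** *There are numbers $J_0$ and $g_m$, depending only on $m$ and $\alpha$, such that every policy that never quits satisfies*

$$J(\pi)=J_0-g_m\Pr\nolimits_\pi[\ell\text{ is false}].$$

*Moreover, $g_m\ge c_0m^{-1/\rho}$ for a constant $c_0=c_0(\alpha)>0$. Both numbers can be computed to inverse-polynomial accuracy in time polynomial in $m$.*

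*Proof.* Each boost in the write phase adds $L-1$ to the total weight. So until the read phase, $b_t(\theta^*)$ is the same on every trajectory. The read phase starts at time $2m+2$, with total weight $W=3m+mL\in[4m,5m]$.

Put $r_k=L^k-1$. After $k$ reading steps, the total weight is $W+r_k$ if $\ell$ is true and $W+Lr_k$ if it is false. Let $J_0$ be the return in the first case. The identity then holds with

$$g_m=\frac{\gamma^{2m+2}}{m}\sum_{k\ge0}\gamma^k\,\frac{2\alpha\,r_k}{(W+r_k)(W+Lr_k)}. \tag{8}$$

Truncation after $O(m\log m)$ terms computes $J_0$ and $g_m$ to inverse-polynomial accuracy.

We bound (8) using two ranges of $m$ terms each. Note that $\gamma^{2m+2}\ge1/64$.

For $m\le k<2m$, we have $\alpha\le r_k\le e^{2\alpha}$ and $\gamma^k\ge1/16$. Each term is $\Omega(m^{-2})$, so $g_m=\Omega(m^{-2})$.

Next let $k_0=\lceil\ln m/\ln L\rceil$ and $k_0\le k<k_0+m$. Then $m\le L^k\le e^\alpha m$, so the fraction in (8) is $\Omega(1/m)$. Also,

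$$\gamma^k\ge\tfrac14\,m^{-\ln(1/\gamma)/\ln L},\qquad \frac{\ln(1/\gamma)}{\ln L}\le\frac{m+\alpha}{\alpha(m-1)}=\frac1\alpha+O\Big(\frac1m\Big).$$

Thus $\gamma^k=\Omega(m^{-1/\alpha})$, and $g_m=\Omega(m^{-1-1/\alpha})$. Finally, $\min\{2,1+1/\alpha\}=1/\rho$. □

### 5.2 MEMORY AND GRID SIZE

An *interpolated policy* on a finite grid $\mathcal Q$ draws a point $q$ with a probability $\lambda_q(b_t)$ that depends only on the true belief. It then chooses an action from $(s_t,q)$. The final policy of Grid-RTDP [Miura et al., 2024, Equation 31] has this form. We allow any grid and any weights.

**Proposition 5.** *For every rational $\alpha>0$ there is $c>0$ with the following property. Let $m=\lfloor\min\{(n-1)/2,\ (c/\epsilon)^\rho\}\rfloor$, and suppose $m\ge\max\{2,\alpha\}$. There is an OAMDP in $\mathcal C_\alpha$, with at most $n$ types and $O(m)$ states, in which every $\epsilon$-optimal controller and every $\epsilon$-optimal interpolated policy has $|\mathcal Q|\ge2^{m/6}$.*

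*Proof.* Let all variables $x_1,\dots,x_m$ be random, and let the clauses be $x_j\vee\neg x_j$ for $j=1,\dots,m$. Then $J^*=J_0$. Taking $c=c_0/4$ gives $g_m\ge4\epsilon$. By Lemma 3, an $\epsilon$-optimal policy selects a false literal with probability at most $1/4$.

For a controller, let $q$ be its memory just before the clause $j$ is drawn. For an interpolated policy, let $q$ be the grid point drawn when it selects the literal. Drawing the clause leaves the belief unchanged, so in both cases $(x,q)$ is independent of $j$. The selected literal is a guess of $x_j$ made from $q$, $j$ and fresh randomness.

The rest is the standard bound for the index problem [Kremer et al., 1999]. Let $\varepsilon_j$ be the error probability on clause $j$, and let $h_2$ be the binary entropy. By independence of the bits, Fano's inequality, and concavity,

$$\log_2|\mathcal Q|\ge \mathrm I(x;q)\ge\sum_j\mathrm I(x_j;q)\ge\sum_j\big(1-h_2(\varepsilon_j)\big)\ge m\big(1-h_2(1/4)\big)\ge\frac m6. \qquad\square$$

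### 5.3 RUNNING TIME

**Proposition 6.** *Fix a rational $\alpha>0$, and consider estimating $J^*$ within $\epsilon$ on $\mathcal C_\alpha$.*

1. *Under Gap-ETH, no algorithm does this in time $2^{o(\epsilon^{-\rho})}N^{O(1)}$.*
2. *Under ETH, no algorithm does this in time $2^{O(\epsilon^{-\rho'})}N^{O(1)}$ for any $\rho'<\rho$.*
3. *The problem is PSPACE-hard when $1/\epsilon$ is given in unary.*

*For $\alpha\le1$, these statements hold even among instances with $\gamma L_p<1$.*

*Proof.* The agent can select a true literal exactly when the drawn clause is satisfied. The clause is drawn after all variables are set, so Lemma 3 gives

$$J^*=J_0-g_m\big(1-\mathrm{val}(\Phi)\big).$$

For any constant $\nu>0$, an estimate of $J^*$ within a suitable $\epsilon=\Theta(m^{-1/\rho})$ therefore determines $\mathrm{val}(\Phi)$ within $\nu/3$ in polynomial time. The instance $M_\Phi$ can be built in polynomial time. Part 3 follows from F2.

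For a Gap-3SAT formula of size $k$, add unused variables so that $m=k$, and let the agent choose every variable. The running times in parts 1 and 2 become $2^{o(k)}$ and $2^{O(k^{\rho'/\rho})}k^{O(1)}$. These contradict Gap-ETH and F1, respectively. □

A variant of the construction checks every clause in turn and needs no randomness. It shows that the exponent in Proposition 3 is also optimal under ETH.

**Proposition 7.** *Fix a rational $\alpha>0$. Parts 1 and 2 of Proposition 6 hold for deterministic OAMDPs in $\mathcal C_\alpha$, with $1/2$ in place of $\rho$.*

*Proof.* See Appendix A. □

## 6 RELATED WORK

The closest work is that of Miura et al. [2024], from which we take the Lipschitz assumptions and the view of interpolation as a random transition in a finite MDP. Miura and Zilberstein [2021] proved PSPACE-hardness for general OAMDPs. Lepers et al. [2025] extended the model to observers with partial observability, carried that hardness result over, and applied heuristic search. These works do not give lower bounds in terms of accuracy for Lipschitz instances.

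Since the belief is a function of accumulated evidence, OAMDPs resemble MDPs with a nonlinear utility of accumulated vector rewards. The discretization of Peng et al. [2025] for those problems is exponential in the dimension. For POMDPs, Lee et al. [2007] relate planning time to covering numbers of reachable beliefs, and McAllester and Singh [1999] plan with simplified beliefs in time exponential in the effective horizon. Golowich et al. [2022] obtain quasipolynomial time when observations are sufficiently informative. Our assumption instead limits how informative each observation is.

Stability bounds for Bayes' rule in other metrics are well known [Sprungk, 2020]. We are not aware of an earlier statement of the exact formula (2). The rounding rule, the heavy-hitter rule and the index bound are classical, and are credited where we use them. Testing a sequentially chosen assignment against a random clause goes back to Papadimitriou and Tsitsiklis [1987]. The new ingredients are the evidence bound (3), the corrected decoding (4), and the matching trade-offs (7) and (8) between amplification and discounting.

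## 7 CONCLUSION

For Lipschitz OAMDPs with $\gamma\ge1/2$ and $L_p\le\gamma^{-\alpha}$, with $\alpha$ fixed, the worst-case memory needed for loss $\epsilon$ is $\min\{n,\epsilon^{-\rho}\}$ bits, up to powers of $\log(1/\epsilon)$. Under ETH, the same exponent $\rho$ governs planning time. The condition $\gamma L_p<1$ was introduced as a sufficient condition for a Lipschitz value function. Its boundary is also where the exponent starts to rise above $1/2$, and this rise requires a stochastic domain.

The results have several limits. Proposition 1 shows that fixing $\alpha$ restricts the total evidence per step, and our constants grow quickly with $\alpha$. We do not claim that the algorithm is practical. The hard instances have $\gamma$ tending to $1$. The entropy reward is not Lipschitz and is not covered. Closing the polylogarithmic gap remains open.

## A PROOFS

**Proof of Proposition 1.** Drop the subscript $e$. Rescale and reorder so that $1=\tau_1\le\dots\le\tau_n$, and put $\Sigma=\sum_i|\tau_i-\mu|$. The update $f$ is smooth near the simplex, which is convex. Its Lipschitz constant is therefore the maximum of $\|f'(b)u\|_\infty$ over beliefs $b$ and vectors $u$ with $\sum_iu_i=0$ and $\|u\|_\infty\le1$. With $Z=\langle\tau,b\rangle$ and $f_i=f(b)_i$,

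$$(f'(b)u)_i=\frac{\tau_iu_i-f_i\langle\tau,u\rangle}{Z},\qquad |\langle\tau,u\rangle|=|\langle\tau-\mu\mathbf 1,u\rangle|\le\Sigma .$$

Fix $i$ and write $x=\tau_i$. Then

$$\frac1Z=\sum_j\frac{f_j}{\tau_j}\le\frac{f_i}{x}+1-f_i=\frac{x-f_i(x-1)}{x}=:\omega\le1 .$$

Since $\Sigma\ge\tau_n-\tau_1\ge x-1$,

$$|(f'(b)u)_i|\le(x+f_i\Sigma)\,\omega=\frac{x^2-f_i^2(x-1)^2}{x}+f_i\,\omega\,(\Sigma-x+1)\le1+\Sigma .$$

For equality, let $b$ be the point mass on type $1$. Let $u$ be $-1$ on the first $\lfloor n/2\rfloor$ types, $+1$ on the last $\lfloor n/2\rfloor$ types, and $0$ on any remaining type. Then $\langle\tau,u\rangle=\Sigma$ and $(f'(b)u)_1=-1-\Sigma$. □

**Proof of Lemma 1.** Put $w=\min\{1,\Gamma/m\}$ and $h=3B/m$. Then $h\le1/2$ and $\delta\le w/m$. For every type $i\ge m$,

$$Z\ge p_i\sum_{j\le i}e^{z_j}\ge p_i\sum_{j\le i}(1+z_j)\ge p_i(i-B)\ge\frac{i\,p_i}{2}. \tag{9}$$

Consequently, middle types satisfy $p_i/Z\le2w$ and $b_i\le2w$. Types $i>D$ satisfy $p_i/Z\le2/D\le2\delta e^{-B}$.

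*Numerators.* Using $|e^x-1|\le2|x|$ for $|x|\le1$,

$$\Big|\frac{u_i}{Z}-b_i\Big|\le\begin{cases}2\delta b_i&\text{for tracked }i,\\ 2hb_i\le4hw&\text{for middle }i,\\ (p_i/Z)\,e^B\le2\delta&\text{for }i>D.\end{cases}$$

*Denominator.* Let $\phi(x)=e^x-1-x$. By (4) and the definition of $y$,

$$\hat Z-Z=\sum_{i\in I}p_i\big(e^{\hat z_i}-e^{z_i}\big)+p_m\big(\hat y-y(z)\big)+\sum_{i\notin I}p_i\big(\phi(\hat z_i)-\phi(z_i)\big).$$

We bound the absolute value of each part after dividing by $Z$. The first sum gives at most $2\delta$. The second term gives at most $\delta$, by (9).

For $i>D$ we have $\phi(\hat z_i)=0$ and $0\le\phi(z_i)\le e^{|z_i|}-1$. Since $\sum_i(e^{|z_i|}-1)\le e^{B}$, these types give at most $2\delta$.

For a middle type, the mean value theorem provides $\zeta$ between $z_i$ and $\hat z_i$ with

$$|\phi(\hat z_i)-\phi(z_i)|\le h\,|e^\zeta-1|\le h\,|\zeta|\max\{1,e^\zeta\}\le h\,(|z_i|+|\hat z_i|)\max\{1,2e^{z_i}\}.$$

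Now $(p_i/Z)\max\{1,2e^{z_i}\}=\max\{p_i/Z,\,2b_i\}\le4w$, and $\|z\|_1+\|\hat z\|_1\le3B$. So the middle types give at most $12Bhw$. Altogether,

$$|\hat Z/Z-1|\le5\delta+12Bhw\le41B^2w/m .$$

*Normalization.* Since $Z\ge e^{-B}$, the permitted errors in the exponentials change $u_i/Z$ and $\hat Z/Z$ by at most $\delta$. Hence $|u_i/Z-b_i|$ and $|\hat Z/Z-1|$ are both at most $\sigma=42B^2w/m$. We must show $\|\hat b-b\|_\infty\le8\sigma$, which is trivial if $\sigma>1/2$. Otherwise $\hat Z\ge Z/2$, and

$$\Big|\frac{u_i}{\hat Z}-b_i\Big|=\frac{Z}{\hat Z}\,\Big|\frac{u_i}{Z}-b_i-b_i\Big(\frac{\hat Z}{Z}-1\Big)\Big|\le4\sigma .$$

Because $b$ lies in the simplex, passing to a nearest point of the simplex at most doubles this distance. □

**Proof of Proposition 3.** Let $m\ge6B$ be the least integer with $21\cdot672\,\Lambda B^2m^{-2}\le\epsilon/8$, so that $m=O(\epsilon^{-1/2}\Lambda^{3/2})$. Enumerate all sets $G$ of at most $B$ types $i\le D$. There are at most $(D+1)^B=2^{O(\Lambda^2)}$ of them.

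For each $G$, build $\hat M$, tracking the types $i\le m$ and the types in $G$. Call a memory state *flagged* if some middle type has $\hat z_i>2$, and subtract $1$ from the reward in flagged states. Write $\hat J_G$ for the resulting return. Solve each MDP and keep the solution of largest value. By (6), the total time is as claimed.

First, every $G$ and $\pi$ satisfy $\hat J_G(\pi)\le J(\pi)+\epsilon/2$. In a flagged state, the penalty covers the whole decoding error. In an unflagged state with a good estimate, every middle type has $z_i\le5/2$, so Lemma 1 applies with $\Gamma=21$. The accounting in the proof of Proposition 2 then gives the inequality.

Second, the domain is deterministic, so by compactness some fixed action sequence $\pi^*$ is optimal. Let $G$ consist of the types $i\le D$ with $z_t(i)>1$ for some $t\le H$ along its trajectory. By (5), $|G|\le B$. On this trajectory, a good estimate at time $t\le H$ has $\hat z_i\le3/2$ for all middle types, and so is unflagged. Penalties thus occur only after time $H$ or on the failure event of Lemma 2, and cost at most $\epsilon/4$. Hence $\hat J_G(\pi^*)\ge J^*-3\epsilon/4$.

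The returned value is therefore within $3\epsilon/4$ of $J^*$, and the returned controller loses at most $5\epsilon/4$. Running the algorithm with $\epsilon/2$ proves the claim. □

**Proof of Proposition 4.** Put $\gamma=1-1/\kappa$ and use the sketch from Proposition 2, stopped at the goal. Let $\hat M$ be the finite undiscounted problem with costs $C(s,a,\hat b(q))$. Outside the goal, round these costs down by at most $\epsilon/8$, but not below $c_{\min}$. We return an optimal stationary policy of $\hat M$, found by linear programming.

Both $\hat M$ and the original problem on state–belief pairs have nonnegative costs and finite action sets. So each has an optimal stationary policy that attains the minimum in the Bellman equation [Strauch, 1966]. By condition 2, both optimal value functions are at most $\kappa c_{\min}$.

Take either optimal policy, with its value function $V$, and let $t_G$ be the time at which it reaches the goal. Outside the goal, the expected next value is at most $V-c_{\min}\le\gamma V$. So the expected value at time $t$ is at most $\gamma^t\kappa c_{\min}$. Each remaining step costs at least $c_{\min}$, which gives

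$$\sum_{j\ge t}\Pr[t_G>j]\le\kappa\gamma^t=\sum_{j\ge t}\gamma^j\qquad\text{for all }t .$$

In particular, $\mathbb E\,t_G\le\kappa$. Summation by parts gives $\sum_t\Pr[t_G>t]\,\psi(t)\le\sum_t\gamma^t\psi(t)$ for every nonnegative nondecreasing $\psi$.

For $t<H$, let $\psi(t)$ be the bound of Lemma 1 with $\Gamma=\gamma^{-\alpha t}$, capped at $1$. For $t\ge H$, let $\psi(t)=1$. As in (7), $\sum_t\gamma^t\psi(t)\le\epsilon\kappa/4$. The failure event of Lemma 2 adds at most $H\epsilon/(16\Lambda)\le\epsilon\kappa/8$, and rounding the costs adds at most $\epsilon\kappa/8$.

So each of the two optimal policies has expected costs in the two problems that differ by at most $\epsilon\kappa/2$. It follows that the returned controller loses at most $\epsilon\kappa$. □

**Proof of Proposition 7.** Take a Gap-3SAT formula with $m$ clauses and no unused variables. Use $\gamma$, $L$, the observer and the reward from Section 5.1. The type $\theta^*$ has weight $m$. Each of the at most $3m$ literal occurrences $o$ has two types $o^+$ and $o^-$, of weight $1$ each. The domain has three phases.

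1. For each variable, the agent chooses a value in a neutral step. It then follows a chain with one step for each occurrence $o$ of the variable. This step boosts $o^+$ if the literal at $o$ is false, and boosts $o^-$ otherwise.
2. For each clause, the agent selects one of its occurrences $o$ and boosts $o^+$.
3. The process stays in a state with a neutral self-loop.

This OAMDP is deterministic and has size polynomial in $m$. The third phase starts at a fixed time $t_0\le7m$.

Every boost in the first phase adds $L-1$ to the total weight. A boost in the second phase adds $L-1$ if the selected literal is true, and $(L-1)+(L-1)^2$ if it is false. Let $J_0$ be the return that would result if every boost added $L-1$. It can be computed in polynomial time, and $J^*=J_0$ when the formula is satisfiable.

Suppose instead that every assignment violates at least $\nu m$ clauses. On every trajectory that never quits, the total weight is at all times at least that of the reference run defining $J_0$. From time $t_0$ on, it is larger by at least $\nu m(L-1)^2=\nu\alpha^2/m$. All total weights are at most $m+6mL^2\le25m$. Therefore

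$$J^*\le J_0-\gamma^{7m}\,\frac{m\cdot\nu\alpha^2/m}{(25m)^2}=J_0-\Omega(m^{-2}).$$

An estimate of $J^*$ within a suitable $\epsilon=\Theta(m^{-2})$ thus solves Gap-3SAT. Since $\epsilon^{-1/2}=\Theta(m)$, the two claims follow from Gap-ETH and F1. □
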